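# UNSPLITTABLE GENERALIZED INDEPENDENT FLOWS IN ACYCLIC NETWORKS WITH POLYMATROIDAL CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** The integrality theorem for independent flows fails when arcs have gain factors. We prove that in acyclic networks it survives in an approximate form, with an error independent of the size of the network. Each unit of supply is an indivisible item, which follows one path and changes size according to the gains. The supply vector is a base of an integer-valued submodular system, and the flows entering and leaving every vertex may be bounded by polymatroids. Suppose that no item can reach a vertex with size more than $D$ times the least positive marginal value of the rank functions there. Then every flow of congestion $\mu$ can be replaced by an unsplittable flow of congestion at most $(1+\epsilon)\mu+\mathrm{poly}(1/\epsilon)D$, whose supply vector is an integral base of no larger linear cost. Thus feasible flows round with constant congestion when $D\le1$, and with congestion tending to one as $D\to0$.

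**Keywords:** Generalized flow, independent flow, polymatroidal flow, unsplittable flow, rounding

## 1. Introduction

The independent flows of Fujishige [7], the submodular flows of Edmonds and Giles [5], and the polymatroidal flows of Hassin [10] and Lawler and Martel [13] owe much of their use to integrality. With integral data, a feasible flow can be replaced by an integral one.

Eguchi, Fujishige and Takabatake [6] added gain factors to independent flows and solved the resulting linear program by a combinatorial algorithm. Gains destroy integrality, so their model applies directly only to divisible goods. It is natural to ask how well it describes indivisible goods.

Two classical theorems answer this question in special cases. When all gains are one and capacities are ordinary, Dinitz, Garg and Goemans [4] route items of different sizes on single paths, exceeding the fractional flow by at most the largest size. Lenstra, Shmoys and Tardos [14] obtain the same error for unrelated machines, where an item changes size once. Costs are treated in [17, 18], and recent extensions include [2, 3]. These results do not allow an item to change size all along its route. Randomized rounding [16] allows this for ordinary capacities, but its error grows with the number of arcs.

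In the present paper we allow arbitrary positive gains, routes of any length, and polymatroidal capacities at every vertex of an acyclic network. Let $D$ bound the size that an item can have at a vertex, relative to the least positive marginal value of the rank functions there. Our main result (Theorem 4.6) replaces any generalized independent flow $\varphi$ by an unsplittable one $\psi$ with

$$\mathrm{cong}(\psi)\le(1+\epsilon)\,\mathrm{cong}(\varphi)+C\epsilon^{-c}D,$$

where $C$ and $c$ are absolute constants. An integer-valued submodular constraint on the supplies is satisfied exactly, and a linear cost on the supplies does not increase. We know of no published bound independent of the network size for this model. In the two classical cases the constants of [4, 14] are better than ours. We treat neither arc costs nor running time.

For ordinary capacities we also obtain a structural result (Corollary 4.7). The supply vector lies in an integral polymatroid, *every* integral point of which can be routed unsplittably within a bound of the same form.

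The proof constructs an ordinary network whose nodes record a vertex and an upper bound on the size of an item. Grouping by size is standard [12, 18]. The difficulty is that a route may contain very many tiny losses, which can be neither ignored nor recorded one by one. We rearrange the flow so that almost all of its loss occurs on long paths that either carry much flow or lie in two forests. The rearrangement begins with a purification in the spirit of [6, 19]. It also uses the rounding method of Beck and Fiala [1] and the iterative refinement of Linhares, Olver, Swamy and Zenklusen [15].

Section 2 collects definitions and preliminary lemmas. Section 3 describes the problem and introduces lifts. Section 4 proves the rounding theorem.

## 2. Definitions and Preliminaries

We write $x_+$ and $x_-$ for the positive and negative parts of $x$, and $\chi_v$ for a unit vector. All constants hidden by $\mathrm O(\cdot)$ are absolute.

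### 2.1. Submodular systems

We follow the terminology of [8]. The base polyhedron of a submodular system $(\mathcal D,f)$ is denoted by $\mathrm B(f)$. For a polymatroid rank function $f$ on $E$ put

$$\mathrm P(f)=\{w\in\mathbf R_+^E\mid w(X)\le f(X)\text{ for all }X\subseteq E\}.$$

Let $\mathrm{gap}(f)$ be the least positive value of $f(X\cup\{e\})-f(X)$. It is at least one if $f$ is integer-valued.

A chain $\emptyset=S_0\subset\cdots\subset S_k=E$ has *blocks* $S_i\setminus S_{i-1}$. The *minor* on the $i$th block is $f_i(X)=f(S_{i-1}\cup X)-f(S_{i-1})$.

**Lemma 2.1** ([8]): *(i) A base remains a base under a sufficiently small change that preserves its sums over a maximal chain of tight sets.*

*(ii) If all sets of a chain are tight for a base, its restriction to each block is a base of the minor.*

*(iii) For a polymatroid, if the restriction of $w$ to each block belongs to $\mathrm P(f_i)$, then $w\in\mathrm P(f)$.*

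### 2.2. Generalized flows

Let $G=(V,A)$ be an acyclic directed graph with a sink $t$, which no arc leaves. An arc $a$ goes from $\partial^+a$ to $\partial^-a$. The arcs leaving and entering $v$ form $\delta^+v$ and $\delta^-v$, with union $\delta v$. For a positive gain function $\alpha$ define

$$\partial g(v)=g(\delta^+v)-g(\delta^-v),\qquad \partial_\alpha g(v)=g(\delta^+v)-\sum_{a\in\delta^-v}\alpha(a)g(a).$$

A function $g\ge0$ *carries* $b\ge0$ if $\partial_\alpha g\ge b$ on $V\setminus\{t\}$. The *unit flow* on a directed path starts with value one and is multiplied by each gain in turn.

Paths and cycles not called directed may traverse arcs in either direction. The signed incidence vector of such a $Q$ is $\chi_Q$. Every $z\in\mathbf R^A$ is a nonnegative combination of paths and cycles that agree with it in sign, in which the paths having an end at $v$ weigh $|\partial z(v)|$ in total.

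**Lemma 2.2:** *(i) If $g$ carries $b$, then $g$ dominates a nonnegative combination of unit flows to $t$ in which those starting at $v\ne t$ have total weight $b(v)$.*

*(ii) (Gale [9]) Let $u\ge0$. If $b'\in\mathbf R^V$ and $b'(S)$ is at most the $u$-capacity of the arcs leaving $S$ for every $S\subseteq V\setminus\{t\}$, then some $r$ with $0\le r\le u$ satisfies $\partial r\ge b'$ on $V\setminus\{t\}$.*

Part (i) follows by splitting the supply at each vertex in proportion to $g$.

**Lemma 2.3:** *Let tokens of weight at most one be placed on the vertices of a tree, and let $M\ge1$. They can be divided into groups of weight at most $2M$, contained in arc-disjoint subtrees, so that at most one group weighs less than $M$.*

(Proof) Proceed from the leaves to a root. At each vertex, merge its tokens and the open groups of its children one at a time. Close a group whenever its weight reaches $M$, and pass the remaining open group to the parent. □

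For $K\ge4\tau>0$, let $\Phi$ be the odd function of period $K$ with $\Phi(x)=\min\{x,\tau,K/2-x\}$ on $[0,K/2]$. Put $\Psi(x)=\min\{\tau,\mathrm{dist}(x,K\mathbf Z)\}$. Then $|\Phi(x)|\le\Psi(x)\le|x|$. The next lemma is proved in Appendix A.

**Lemma 2.4:** *If $x=\sum_ix_i$, then $|\Phi(x)-\sum_i\Phi(x_i)|\le3\bigl(\sum_i\Psi(x_i)-\Psi(x)\bigr)$.*

## 3. The Unsplittable Generalized Independent-Flow Problem

### 3.1. Problem description

Let $G$, $t$ and $\alpha$ be as above. Let $S^+\subseteq V\setminus\{t\}$ be a set of *entrances*, with an integer-valued submodular system $(\mathcal D^+,f^+)$.

Some of the sets $\delta^+v$ and $\delta^-v$ are designated as *stars at* $v$. Each star $Z$ has a polymatroid rank function $f_Z$. For $\varphi\ge0$, let $\varphi_Z$ list the amounts at $v$: these are $\varphi(a)$ if $Z=\delta^+v$, and $\alpha(a)\varphi(a)$ if $Z=\delta^-v$. The *congestion* of $\varphi$ is

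$$\mathrm{cong}(\varphi)=\inf\{\mu>0\mid \varphi_Z\in\mu\mathrm P(f_Z)\text{ for every star }Z\}.\tag{3.1}$$

We call $\varphi\ge0$ a *generalized independent flow* if $\partial_\alpha\varphi$ vanishes outside $S^+\cup\{t\}$ and its restriction $x$ to $S^+$ is a nonnegative vector in $\mathrm B(f^+)$. We call $x$ its *supply*. The flow is *feasible* if its congestion is at most one. It is *unsplittable* if $x$ is integral and $\varphi$ is a sum of unit flows to $t$, of which $x(s)$ start at $s$.

Ordinary capacities are modular functions on the stars $\delta^+v$. A polymatroid on a set of exits is represented by joining the exits to $t$ and using the star $\delta^-t$. Unlike [6], we only bound the demand vector from above, since indivisible items cannot in general meet an equality. Different initial sizes are represented by gains on arcs leaving the entrances.

Let $\Delta(v)$ be the largest product of gains along a directed path from an entrance to $v$. Trivial paths have product one. We say that the *relative item size is at most* $D$ if

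$$\Delta(v)\le D\cdot\mathrm{gap}(f_Z)\quad\text{for every star $Z$ at every vertex $v$.}\tag{3.2}$$

This resembles the small-bids condition of [11]. Arcs unused by the given flow may be deleted before computing $\Delta$.

The gap cannot be replaced by the least capacity of a single arc. Take $k^2$ parallel arcs of gain one, a supply of $k$, and $f_Z(X)=1+|X|/k$ for $X\ne\emptyset$. The uniform flow is feasible, but every unsplittable flow has congestion at least $k/2$. Here $D=k$, so an error linear in $D$ is necessary.

### 3.2. Uniform networks and lifts

Let $0<\xi\le1/2$ and $\omega=1-\xi$. A network is *uniform* if the following hold.

- Each arc has a *length* $\ell(a)\in\{0,\xi\}$ and gain $1-\ell(a)$. It is called *lossless* or *lossy* accordingly.
- Each arc belongs to at most one star, and arcs in stars are lossless.
- $\mathrm{gap}(f_Z)\ge1$ and $f_Z(\{a\})>0$ for all stars $Z$ and $a\in Z$.

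Until Theorem 4.6 the network is uniform. Congestion is monotone, homogeneous and subadditive. It depends only on arcs in stars, and

$$\mathrm{cong}(\varphi)\le\max_Z\varphi(Z).\tag{3.3}$$

We consider finitely many item *types* $i$, each with a position $s_i\in V$ and a size $d_i$ that is an integer power of $\omega$. Multiplicities $x_i\ge0$ give the vector $b(x)=\sum_ix_id_i\chi_{s_i}$.

A *network over* $G$ is an acyclic graph $\hat G$ without gains, each node of which lies over a vertex of $G$. Some arcs $e$ lie over arcs of $G$, compatibly with their ends, and have *weights* $p(e)\ge0$. The other arcs are *idle*. The *load* of $y\ge0$ is

$$Ly(a)=\sum_{e\text{ over }a}p(e)y(e).$$

We say that $\hat G$ has *sensitivity* $\nu$ if, for every star $Z$ at a vertex $v$, we have $(Ly)_Z\in\nu\mathrm P(f_Z)$ whenever $y\ge0$ and $y(\delta\hat v)\le1$ for all nodes $\hat v$ over $v$. Given a sink $\hat t$, a *flow* in $\hat G$ is a function $y\ge0$ whose *supply* $\partial y$ is nonnegative outside $\hat t$.

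Such a network is a *lift* if $\hat t$ lies over $t$, each type $i$ has its own source node over $s_i$, and the following hold.

- The ends of an idle arc lie over the same vertex.
- Arcs over the same arc of $G$ have distinct initial nodes.
- An item of type $i$ that follows the image of any directed path from its source enters each nonidle arc $e$ with size at most $p(e)$.

A flow $y$ in a lift with supply $x$ at the sources therefore gives a flow that carries $b(x)$ and is at most $Ly$. If $y$ is integral, every item follows a single path.

## 4. Rounding

We first show how to round a flow in a lift. We then describe the rearrangement of losses, and use it to construct lifts of small sensitivity.

### 4.1. Rounding under polymatroidal capacities

A *walk* changes a nonnegative vector by successive straight moves. Each coordinate is *live* or *fixed*. Live coordinates are positive, and fixed ones never change again. A *forecast* $q$ bounds the difference between the current and final values of each coordinate, and vanishes on fixed coordinates. For coordinates indexed by the arcs of a graph put

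$$\mathrm{exc}(q)=\sum_v\bigl(q(\delta v)-2\bigr)_+.$$

**Lemma 4.1:** *Let $y$ walk on the arcs of a network over $G$ with weights at most $D$ and sensitivity $\nu$. Suppose that initially $\mathrm{cong}(\varphi_0+Ly)\le\mu$, where $\varphi_0\ge0$. There is a rule that, given a forecast $q$ before each move, imposes at most $\mathrm{exc}(q)/4$ homogeneous linear equations on its direction. The rule cuts moves short only finitely often, and at the end*

$$\mathrm{cong}(\varphi_0+Ly)\le\mu+3\nu+12D.$$

(Proof) For each star $Z$, add a constant nonnegative vector to $(\varphi_0+Ly)_Z$ to get a base $w$ of $\mu f_Z$. We maintain a chain of tight sets. The vector $w$ follows the changes of the live arcs over $Z$, except those released as follows.

- When a node over the vertex of $Z$ has $q(\delta\hat v)\le3$, release its incident arcs.
- When the unreleased live arcs over a block have total forecast at most $12$, release them and close the block.

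Refine each open block until its minor has no nonempty proper tight set. Require the sum of $w$ over each open block to stay constant, and stop a move when a new set becomes tight in such a block. By Lemma 2.1, $w$ remains a base. Only finitely many refinements are possible.

A node with unreleased arcs has $q(\delta\hat v)>3$, so that $q(\delta\hat v)\le3(q(\delta\hat v)-2)$. Hence there are at most $3\,\mathrm{exc}(q)/12$ open blocks.

Releases of the first kind add at most $3\nu$ to the congestion. Those of the second kind add at most $12D$ to the total load of a block. They do so only on elements where $w$ was positive, and these have rank at least one in the minor of $f_Z$. The increase thus belongs to $12D$ times the polymatroid of that minor. Lemma 2.1(iii) completes the proof. □

The next lemma lets a flow follow a changing supply at the cost of few degrees of freedom.

**Lemma 4.2:** *Let $0<\theta\le1$, and let $\lambda\in[0,1]^J$ walk. Let $y$ be a flow in $\hat G$ with supply $x(\lambda)=x_0+\sum_j\lambda_jx_j$, where $x_0,x_j\ge0$. Put $W=\sum_{j\text{ live}}\|x_j\|_1$. Then $y$ can join the walk so that the following hold.*

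*(a) Before each move there is a forecast $q$ for $y$ such that the number of equations coupling $y$ to $\lambda$, plus $\mathrm{exc}(q)/4$, exceeds the number of live arcs by at most $2W/\theta$.*

*(b) At the end there is a flow $y'$ with supply $x(\lambda)$ such that $y'\le(1+\theta)\lceil y_{\rm initial}\rceil$ and $y'\le(1+\theta)y+y^\circ$. Here $y^\circ\ge0$ and $y^\circ(\delta v)\le2$ at every node.*

(Proof) Fix an arc when its value is an integer. Give node $v$ the weight $\sum_{j\text{ live}}x_j(v)$, and consider the components formed by the live arcs, including isolated nodes.

If a component avoids the sink and has weight in $(0,\theta]$, *retire* it: fix its arcs and ignore all later changes of supply there. At every other node except the sink, require $\partial y=x(\lambda)$.

Consider an unretired component with $n$ nodes, $m$ arcs and weight $W'$. Put $k=m-n+1$. It contributes at most $n-1+W'/\theta$ independent equations.

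Choose a spanning tree, rooted at the sink if the component contains it. Let $W^*(v)$ be the weight of $v$ plus the number of nontree arcs at $v$. Let $q_v$ be the minimum of $1$ and the total $W^*$-weight of the subtree of $v$. Put $q=q_v$ on the tree arc above $v$, and $q=1$ on nontree arcs. This is a forecast, because when $q_v<1$ the arc above $v$ is the only live arc joining its subtree to the rest. Moreover,

$$\bigl(q(\delta v)-2\bigr)_+\le W^*(v)+\sum_{u\text{ child of }v}q_u-q_v.$$

The sum over the component is at most $W'+2k$. The excess in (a) is therefore at most $-k+W'/\theta+(W'+2k)/4\le2W'/\theta$.

For (b), consider a retired component, with supply $x^*$ at retirement. Its final supply is at most $x^*+\Delta x$, where $\Delta x\ge0$, $\|\Delta x\|_1\le\theta$, and $\Delta x(v)>0$ only if $x^*(v)>0$.

Let the arcs of the component vary between the floor and the ceiling of $y$, subject to nonnegative supplies. The other incident arcs have integer values, so this polytope is integral. If $x^*(v)>0$, one of its vertices has supply at least one at $v$. Decompose the difference between that vertex and $y$, and keep paths starting at $v$ of total weight $(1-x^*(v))_+$. Call their sum $y^v$. Then $y+y^v$ is in the polytope and has supply at least one at $v$.

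The flow $(1+\theta)y+\sum_v\Delta x(v)y^v$, summed over all retired components, has supply at least $x(\lambda)$. It satisfies both bounds, since these components are node-disjoint. Reduce it to the exact supply. □

**Lemma 4.3:** *Let the types be indexed by $S^+$. Let $y$ be a flow with supply $x\in\mathrm B(f^+)$ in a lift with weights at most $D$ and sensitivity $\nu$. For every $\gamma\in\mathbf R^{S^+}$ there is an integral flow $y'$ with supply $z\in\mathrm B(f^+)$ such that $\lfloor x\rfloor\le z\le\lceil x\rceil$, $\langle\gamma,z\rangle\le\langle\gamma,x\rangle$, and*

$$\mathrm{cong}(Ly')\le\mathrm{cong}(Ly)+3\nu+12D.$$

(Proof) Take a maximal chain of $x$-tight sets. For each block add a node, with an arc of value $x_i$ to the source of each type $i$ in the block. All boundaries in the enlarged graph are integers. Hence the nonintegral arcs, which we call live, form a graph of minimum degree at least two.

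If this graph has $n$ nodes and $m>0$ arcs, its circulations form a space of dimension at least $m-n+1$. With forecast one on live arcs, Lemma 4.1 imposes at most $(m-n)/2$ equations. Choose a nonzero solution, with its sign such that $\langle\gamma,x\rangle$ does not increase. Move until a coordinate becomes integral, a new set becomes $x$-tight, or the rule stops the move. Each event occurs finitely often. □

### 4.2. Rearranging the losses

Let $G^+$ be $G$ with a lossless parallel *twin* added to each lossy arc. Twins belong to no star. By Lemma 2.2(i), a flow carrying $b$ in $G^+$ gives one in $G$ that is no larger on any star.

Put $\Lambda g(v)=\sum_{a\in\delta^-v}\ell(a)g(a)$. A function $g\ge0$ on $G^+$ is a *$\rho$-flow for* $b\ge0$ if

$$\partial g+(1+\rho)\Lambda g\ge b\quad\text{on }V\setminus\{t\}.\tag{4.1}$$

Thus $g$ loses slightly too much. If $h$ carries the difference $\rho\Lambda g$, then $g+h$ carries $b$. Let $\chi_P^\rho$ be the unit flow on a directed path $P$ for the gains $1-(1+\rho)\ell(a)$.

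Every forest in $G^+$ has a *height* function with values in $\xi\mathbf Z$ that increases by $\ell(a)$ along each of its arcs. We fix one. Given a multiple $\zeta$ of $\xi$, a directed path in the forest is *aligned* if it goes from height $k\zeta$ to height $(k+1)\zeta$ for an integer $k$.

In the next lemma $\theta$ is at most a sufficiently small absolute constant, $0<\zeta_0\le\theta$, $0<\rho\le1/2$ and $\kappa>0$. We put

$$K=\theta^{-4}\zeta_0^{-1},\qquad\Gamma=13K\kappa,$$

and assume that $\zeta\in[\theta^2\zeta_0/2,\ \theta^2\zeta_0]$ is a multiple of $\xi$.

**Lemma 4.4:** *Let $g=g_0+g_1$ be a $\rho$-flow for $b$. Here $g_1\ge0$, and $g_0$ is a nonnegative combination of flows $\chi^\rho_P$ on paths of length $\zeta_0$ in a forest $F_0$.*

*Let $\hat G$ be a network over $G$ with weights at most $\Gamma$ and sensitivity $\nu$. Let $y$ be a flow in it with supply $Hg$, where $H$ is a nonnegative matrix whose column $a$ sums to at most $\ell(a)/\Gamma$. Suppose that $\varphi_0\ge0$ and $\mathrm{cong}(\varphi_0+g+Ly)\le\mu$.*

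*Then there are $\rho'\in[\rho,\rho+\mathrm O(\theta)]$, a $\rho'$-flow $\bar g$ for $b$, and a flow $\bar y$ with supply $H\bar g$ such that the following hold.*

*(a) $\bar g=\bar r+\sum_Pw_P\chi_P^{\rho'}$, where $w_P>0$ and $\bar r\ge0$ uses only lossless arcs. Each $P$ has length $\zeta$. It either has weight $\kappa$, and is then called heavy, or is aligned in $F_0$ or in one further forest.*

*(b) $\mathrm{cong}(\varphi_0+\bar g+L\bar y)\le(1+\mathrm O(\theta))\mu+\mathrm O(\nu+\Gamma)$.*

*(c) $\bar y\le(1+\mathrm O(\theta))(y+2)$. On a lossy arc, $\bar g\le2g+\mathrm O(\Gamma)$ if $g_1>0$, and $\bar g\le g$ otherwise.*

(Proof) We measure flow in $G^+$ in units of $\kappa$. Put

$$\eta=\theta\zeta_0,\qquad M=1/(\theta\eta),\qquad\tau=M/\theta,$$

so that $K=\tau/\theta$ and $\xi\le\zeta\le\theta\eta$.

**Step 1: Purification.** We let the fractional parts of $g_1(a)/K$ walk, keeping the left-hand side of (4.1) constant at every vertex. An arc is fixed when its value is a multiple of $K$. The flow $y$ follows by Lemma 4.2. We apply Lemma 4.1 to the disjoint union of $\hat G$ and $G^+$. On $G^+$ the weights and the sensitivity are $K\kappa$, and the forecast is one on live arcs.

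Before each move we *freeze*, that is, fix, live arcs of $G^+$ as long as one of the following applies.

(i) A vertex has one live arc. Freeze it and call it the *parent arc* of that vertex.

(ii) A live component is a cycle of length less than $\theta$. Freeze it, and assign its arcs cyclically as parent arcs of its vertices.

(iii) A live path, possibly closed, has length at least $\theta$, and its inner vertices have live degree two. Freeze it. Call an arc minimizing $\Psi(g_1(a))$ on it a *cut arc*. Each inner vertex takes as parent its arc on the side away from the cut arc.

Suppose that none applies and that the live graph has $n$ vertices and $m>0$ arcs. Suppressing vertices of degree two leaves minimum degree three. Hence $m>n$, and the live graph consists of at most $3(m-n)$ paths, each of length less than $\theta$. In Lemma 4.2 we get $W\le3\theta(m-n)/13$. The admissible directions therefore form a space of dimension at least

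$$m-n-\tfrac12(m-n)-\tfrac6{13}(m-n)>0.$$

So the walk continues until $G^+$ has no live arc. We obtain a $\rho$-flow $g'=g_0+g_1'$ and a flow $y'$ with supply $Hg'$ such that

$$\mathrm{cong}(\varphi_0+g'+Ly')\le(1+\theta)\mu+\mathrm O(\nu+\Gamma).\tag{4.2}$$

Also $g_1'\le g_1+K$, and $g_1'$ vanishes where $g_1$ does.

Let $F$ be the set of parent arcs. A vertex receives a parent only when it loses its last live arc. Hence each component of $F$ has at most one cycle, and every such cycle comes from (ii).

**Step 2: Separating a residue.** Throughout, $\pi$ ranges over nonnegative functions on $V$ with $\pi(t)=0$. Put $\nabla\pi(a)=\pi(\partial^+a)-\pi(\partial^-a)$ and

$$\|\pi\|=\sum_ag'(a)|\nabla\pi(a)|+\langle\Lambda g',\pi\rangle.$$

Call a vector $m\in\mathbf R_+^V$ *$k$-controlled* if $\langle m,\pi\rangle\le k\|\pi\|$ for all $\pi$. Call a weighted family of paths $k$-controlled if $\sum_Qw_Q\max_Q\pi\le k\|\pi\|$ for all $\pi$.

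Write $\mathrm{var}_Q\pi=\sum_{a\in Q}|\nabla\pi(a)|$. If $\sum_Qw_Q|\chi_Q|\le2g'$, then

$$\sum_Qw_Q\bigl(\mathrm{var}_Q\pi+\ell(Q)\min_Q\pi\bigr)\le2\|\pi\|.\tag{4.3}$$

For $k\ge1$, such a family is therefore $\mathrm O(k)$-controlled in either of two cases: its paths have length at least $1/k$, or placing each weight at one vertex of its path gives a $k$-controlled vector.

By (4.1) we have $|\partial g'|\le\partial g'+4\Lambda g'$ outside $t$, so $|\partial g'|$ is $4$-controlled. The paths of $g_0$ have length $\zeta_0$. It follows that $|\partial g_0|$ and $|\partial g_1'|$ are $\mathrm O(1/\zeta_0)$-controlled.

Define $z(a)=\Phi(g_1'(a))$, $\Psi_a=\Psi(g_1'(a))$ and $X=g_1'-z\ge0$. Apply Lemma 2.4 to the signed values of $g_1'$ at $v$ together with $-\partial g_1'(v)$. It gives

$$|\partial z(v)|\le4|\partial g_1'(v)|+3\Bigl(\sum_{a\in\delta v\setminus\{a_v\}}\Psi_a-\Psi_{a_v}\Bigr),$$

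where $a_v$ is the parent arc of $v$, omitted if there is none.

Multiply by $\pi(v)$ and sum. An arc of $F$ contributes at most $3g'(a)|\nabla\pi(a)|$. The cut arcs contribute $\mathrm O(1/\theta)\|\pi\|$, by their choice and (4.3). Other arcs contribute nothing. Hence $|\partial z|$ and $|\partial X|$ are $\mathrm O(1/\zeta_0)$-controlled.

Call an arc *wide* if $g_1'(a)>\tau$. Only wide arcs have $X(a)>0$. Consider the components formed by wide arcs that contain an arc with $g_1'(a)\ge2\tau$, and call their vertices *hubs*. If $z(a)<0$, then $g_1'(a)>K/2$. So both ends of such an arc are hubs, and

$$z_-\le2\theta g'.\tag{4.4}$$

Each hub component $Y$ contains an arc with $X(a)\ge\tau$. Since $G^+$ is acyclic, $|\partial X|(Y)\ge\tau$. Thus

$$\tau\sum_Y\min_Y\pi=\mathrm O(1/\zeta_0)\|\pi\|.\tag{4.5}$$

Choose $X'$ with $\lfloor X\rfloor\le X'\le\lceil X\rceil$ minimizing $\|\partial X'\|_1$. By total unimodularity it can be taken integral. For $S\subseteq V$, compare it with the function that equals $X$ on arcs inside $S$ and $X'$ elsewhere. This shows that $|\partial X'|(S)$ is at most $|\partial X|(S)$ plus the number of wide arcs with exactly one end in $S$. Integrating over the level sets of $\pi$, we find that $|\partial X'|$ is $\mathrm O(1/\zeta_0)$-controlled. Also $|X-X'|\le g'/\tau$.

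**Step 3: Cutting the residue.** We decompose $z$, in agreement with its signs, into three kinds of pieces:

- *scraps*, of length at most $\eta$;
- *forest pieces*, which are directed paths in one forest;
- *segments*, of length at most $2\theta$.

Each cut arc is a scrap. Decompose the restriction of $z$ to $F$ into paths and cycles. The paths form an $\mathrm O(1/\zeta_0)$-controlled family. Each cycle is a segment. It has a backward arc and hence contains a hub.

Delete one arc from each cycle of $F$, and root the resulting forest $F_1$. Call a path *vertical* if it joins a vertex to an ancestor. Each path of the decomposition splits into at most four vertical paths and at most one deleted arc, which becomes a scrap.

Divide each vertical path at its hubs into *passages*. A passage with a backward arc consists of that arc alone, and all other passages are directed. Remove as forest pieces the passages of length at least $\theta$ and the end passages having an end that is not a hub. By (4.3), these pieces and the remaining maximal subpaths form $\mathrm O(1/\zeta_0)$-controlled families.

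A remaining subpath of length less than $\eta$ is a scrap. In any other, find the passage where the length measured from the top first reaches $\eta$. The part above it is a scrap. The passage itself is a forest piece if directed, and a scrap otherwise. Continuing downwards, cut off a segment at a hub whenever the accumulated length reaches $\eta$. What is left is a scrap.

Each subpath has produced $\mathrm O(1)$ scraps and forest pieces. So these families are $\mathrm O(1/\zeta_0)$-controlled. The segments other than cycles join two hubs and form an $\mathrm O(1/\eta)$-controlled family. We replace a segment of weight $w$ by $\lceil w\rceil$ equal copies, so that all segment weights $w_Q$ are at most one.

**Step 4: Rounding the segments.** We round the weights $w_Q$ to values $\lambda_Q\in\{0,1\}$, approximately preserving sums over five systems of groups.

The first system limits overlap. The *level* of a vertex is its distance from its root in $F_1$, divided by $\eta$ and rounded down. The *anchor* of a noncyclic segment is the highest ancestor of its top vertex, possibly that vertex itself, on the same level. Extend the segment up to its anchor. The subpath from which it was cut continues strictly above the anchor.

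A vertex $v$ lies on at most two extended segments from one subpath, and that subpath then uses the arc above $v$. Since $|z|\le\tau$, the extended segments through $v$ weigh at most $2\tau$ in total. Their anchors are ancestors of $v$ within distance $3\theta$, at most one on each level. There are thus $\mathrm O(1/\eta)$ such anchors.

For each anchor, order its segments by a depth-first order of their bottom vertices. Those whose extensions contain $v$ form an interval. Divide the list into consecutive groups of weight between one and two, except that the last may be lighter.

The other four systems consist of tokens at hubs. A noncyclic segment places a token with coefficient one at its start and another at its end. Every segment also places two tokens at one of its hubs, whose coefficients are the total lengths of its forward and of its backward arcs. A token weighs $w_Q$ times its coefficient. For each of the four kinds, apply Lemma 2.3 to a spanning tree of every hub component.

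Let $\lambda$ walk from $w$, fixing coordinates at zero and one. Preserve the weight of a group as long as its live coefficients sum to more than ten. Each segment has at most five coefficients, each at most one. So these equations number less than half the live segments.

Meanwhile let $y'$ follow, by Lemmas 4.1 and 4.2 with fixed load $\varphi_0+g'$, the supply $Hg(\lambda)$, where

$$g(\lambda)=g'+\sum_Q(\lambda_Q-w_Q)(\chi_Q)_+.$$

Note that $g(0)\ge0$. This costs at most $4/(13K)$ degrees of freedom per live segment, so the walk continues until $\lambda$ is integral. Every group weight changes by at most ten. We also get a flow $y''$ with supply $Hg(\lambda)$ and

$$\mathrm{cong}(\varphi_0+g'+Ly'')\le(1+\theta)^2\mu+\mathrm O(\nu+\Gamma).\tag{4.6}$$

An interval of weight $w$ meets at most $w+2$ groups of the first system. The cycles of $F$ are vertex-disjoint and have at most $\tau+1$ copies each. Hence

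$$\text{only $\mathrm O(\tau)$ segments with $\lambda_Q=1$ meet any vertex.}\tag{4.7}$$

Let $m,m'\in\mathbf R_+^V$ be the initial and final weights of one kind of token. By (4.3), $m$ is $\mathrm O(1/\eta)$-controlled. A group with subtree $Y'$ contributes at most $10\min_{Y'}\pi+\mathrm O(M)\mathrm{var}_{Y'}\pi$ to $|\langle m'-m,\pi\rangle|$. The subtrees are arc-disjoint and consist of wide arcs. Using (4.5) for the groups lighter than $M$, we obtain

$$|\langle m'-m,\pi\rangle|=\mathrm O\Bigl(\frac1{M\eta}+\frac M\tau+\frac1{\tau\zeta_0}\Bigr)\|\pi\|=\mathrm O(\theta)\|\pi\|.\tag{4.8}$$

**Step 5: Forming the paths.** Put

$$g''=g'+\sum_Q(\lambda_Q-w_Q)\chi_Q,\qquad T=X'+\sum_Q\lambda_Q\chi_Q.$$

The function $T$ is integral. It is nonnegative by (4.7), since $X>K/2$ on backward arcs. By (4.8), $|\partial T|$ is $\mathrm O(1/\eta)$-controlled.

Decompose $T$ into directed paths of weight one. Cut each into heavy paths of length $\zeta$ and a shorter leftover. Next take the forest pieces, and the paths of $g_0$ with their weights multiplied by $1-2\zeta_0$. Cut each of these into aligned paths and at most two leftovers of length at most $\zeta$.

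Let $P$ range over the heavy and aligned paths, and define

$$\hat g=\sum_Pw_P\chi_P,\qquad r=g''-\hat g,\qquad g^*=\hat g+r_+=g''+r_-.$$

The function $r$ is the sum of $X-X'$, the scraps, the leftovers, and a nonnegative function at most $\mathrm O(\zeta_0)g_0$. By (4.4),

$$r_-\le\mathrm O(\theta)g',\qquad g^*\le g(\lambda)+\mathrm O(\theta)g'.\tag{4.9}$$

Similarly $T\le g^*+\mathrm O(\theta)g'$. The function $\sum_Q\lambda_Q|\chi_Q|$ is at most $T$ on forward arcs and at most $g'$ on backward arcs.

Put

$$N=\|\pi\|+\sum_ag^*(a)|\nabla\pi(a)|,$$

$$E_1=\sum_a(g'+g^*)(a)\,(\nabla\pi(a))_+,\qquad E_2=\zeta\sum_Pw_P\,\pi(\mathrm{end}(P)).$$

We claim that

$$|\langle\partial(g^*-g'),\pi\rangle|=\mathrm O(\theta)N,\qquad|\langle\Lambda g',\pi\rangle-E_2|=\mathrm O(\theta)N.\tag{4.10}$$

The first estimate follows from (4.8) for the start and end tokens, and from (4.9). The second has three parts.

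- For a segment, $\langle\Lambda\chi_Q,\pi\rangle$ is within $2\theta\,\mathrm{var}_Q\pi$ of its signed length times the value of $\pi$ at its chosen hub. So (4.8) for the length tokens gives $|\langle\Lambda(g''-g'),\pi\rangle|=\mathrm O(\theta)N$.
- The scraps contribute $\mathrm O(\eta/\zeta_0)N$ to $\langle\Lambda|r|,\pi\rangle$, and the leftovers contribute $\mathrm O(\zeta/\eta)N$. The other two parts of $r$ are $\mathrm O(\theta)g'$ in absolute value. The total is $\mathrm O(\theta)N$.
- Since $\hat g\le g^*$, we have $|\langle\Lambda\hat g,\pi\rangle-E_2|\le\zeta N$.

**Step 6: Restoring conservation.** By (4.1) and (4.10), both $\langle\partial g',\pi\rangle$ and $\langle\partial g^*,\pi\rangle$ are at least

$$\langle b,\pi\rangle-(1+\rho)E_2-\mathrm O(\theta)N.$$

For any $h$ we have $\sum_ah|\nabla\pi|=2\sum_ah(\nabla\pi)_+-\langle\partial h,\pi\rangle$. Since $b\ge0$, it follows that $N\le2E_1+5E_2+\mathrm O(\theta)N$. Hence $N\le6(E_1+E_2)$, and for an absolute constant $c_1$,

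$$\langle b,\pi\rangle\le\langle\partial r_+,\pi\rangle+\langle\partial\hat g,\pi\rangle+(1+\rho+c_1\theta)E_2+c_1\theta E_1.\tag{4.11}$$

Put $\rho'=\rho+(c_1+2)\theta$ and $\beta=(1-(1+\rho')\xi)^{\zeta/\xi}$. Then $1-\beta\ge(1+\rho+c_1\theta)\zeta$. Taking indicator functions for $\pi$ in (4.11), we see that Lemma 2.2(ii) applies to

$$b'=b-\sum_Pw_P(\chi_{\mathrm{start}(P)}-\beta\chi_{\mathrm{end}(P)}),\qquad u=r_++c_1\theta(g'+g^*).$$

Move the resulting flow from lossy arcs to their twins, and call it $\bar r$. Then $\bar g=\bar r+\sum_Pw_P\chi_P^{\rho'}$ is a $\rho'$-flow for $b$ satisfying (a).

We have $\bar g\le\hat g\le g^*$ on lossy arcs, and $H$ vanishes on lossless arcs. By (4.9), we may therefore reduce $y''+\mathrm O(\theta)y'$ to a flow $\bar y$ with supply $H\bar g$.

On stars and on lossy arcs,

$$\bar g\le(1+\mathrm O(\theta))\Bigl(g'+\sum_Q\lambda_Q|\chi_Q|\Bigr).$$

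Now (b) follows from (3.3), (4.2), (4.6) and (4.7). The first part of (c) follows from Lemma 4.2(b), used twice. The bound for $g_1>0$ follows from (4.7) and $g'\le g+K$. Where $g_1=0$ we have $\hat g\le g_0$. □

### 4.3. Constructing a lift

We apply Lemma 4.4 twice. The first application uses a unit much smaller than the items, so that induction supplies $\hat G$. The second enlarges the unit until a heavy path holds many items.

**Lemma 4.5:** *There are absolute constants $c,C_0$ with the following property. Let $0<\epsilon\le1$ and $\varphi_0\ge0$. Suppose that $\varphi$ carries $b(x)$ in a uniform network, that $\mathrm{cong}(\varphi_0+\varphi)\le\mu$, and that all sizes are at most $D\le\epsilon^c\mu/C_0$. Then there are a lift with weights at most $D$ and sensitivity $\epsilon\mu$, and a flow $y$ in it with supply $x$, such that*

$$\mathrm{cong}(\varphi_0+Ly)\le(1+\epsilon)\mu.$$

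(Proof) We may assume that $D$ is the largest size. For sufficiently large absolute constants $c_0$ and $C_1$ put

$$c=2c_0+1,\quad C_0=C_1^{(c+2)c_0},\quad\epsilon_1=\epsilon/C_1,\quad\sigma=C_1^{-c},\quad\rho=\epsilon_1\sigma,\quad\theta=\epsilon_1\rho.$$

The hypothesis becomes $D\le\epsilon\theta^{c_0}\mu$. It implies the hypothesis for accuracy $\epsilon_1$ and sizes at most $\sigma D$. The hidden constants below do not depend on $c_0$ or $C_1$. We choose $c_0$ so that every error of the form $\theta^{-\mathrm O(1)}D$ below is at most $\theta\mu$.

Suppose first that $\xi\ge\theta^{c_0}$. Take a node $(v,j)$ for each size $D\omega^j$ with which an item can reach $v$. Join these nodes according to the gains, using the sizes as weights, and attach the sources and the sink by idle arcs. This lift has sensitivity $D/\xi\le\epsilon\mu$, and Lemma 2.2(i) gives $y$ with $Ly\le\varphi$.

Repeatedly dividing $\epsilon$ by $C_1$ leads to this case. We may thus assume by induction that the lemma holds for $\epsilon_1$ in the same network, and that $\xi<\theta^{c_0}$. In particular, the multiples of $\xi$ required by Lemma 4.4 exist.

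**Step 1: A small unit.** Reduce $\varphi$ to a combination of unit flows as in Lemma 2.2(i). Replacing each by $\chi_P^\rho$ gives a $\rho$-flow $g^0\le\varphi$ for $b=b(x)$. The difference $\varphi-g^0$ carries $\rho\Lambda g^0$.

Let $D'$ be the largest power of $\omega$ not exceeding $\sigma D$. Regard $\rho\Lambda g^0$ as a supply of items of size $D'$, and apply induction with fixed load $\varphi_0+g^0$. Use the resulting lift as $\hat G$ in Lemma 4.4, with

$$g_0=0,\qquad F_0=\emptyset,\qquad\zeta_0=\theta,\qquad\Gamma=D',\qquad Hg=\rho\Lambda g/D'.$$

The unit is $\kappa_1=D'\theta^5/13\ge\theta^{\mathrm O(1)}D$. We get a $\rho_1$-flow $g^1$ whose paths have length $\zeta_1\ge\theta^3/2$. Multiplying $\bar y$ by $\rho_1/\rho=1+\mathrm O(\epsilon_1)$ gives a flow $h^1$ carrying $\rho_1\Lambda g^1$, with

$$\mathrm{cong}(\varphi_0+g^1+h^1)\le(1+\mathrm O(\epsilon_1))\mu.$$

**Step 2: A large unit.** We apply Lemma 4.4 to $g^1$, taking its aligned paths as $g_0$ and $\zeta_0=\zeta_1$. Let $\zeta_2$ be the new path length. Take $\kappa_2=D/(\theta\zeta_2)$, with corresponding $\Gamma_2\le\theta^{-\mathrm O(1)}D$.

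To construct $\hat G$, reduce $h^1$ to a combination of unit flows with supply exactly $\rho_1\Lambda g^1$. Scan the vertices in topological order. If the paths not yet stopped bring a total amount of at least $\Gamma_2/\theta$ to $v$, including those starting there, stop them all and call $v$ a *depot*. The stopped paths, and those reaching $t$ unstopped, tell how to distribute a unit supplied at any vertex with $\Lambda g^1>0$.

For each depot $v$, take a node $\hat v$ over $v$ and an idle arc from it to a new sink. If $\delta^-v$ is a star, also take for each $a\in\delta^-v$ a new node with an arc to $\hat v$, lying over $a$ and of weight $\Gamma_2$. This network has sensitivity $\Gamma_2$.

Define $Hg$ by distributing $\rho_1\Lambda g/\Gamma_2$ as above, ignoring $t$ and vertices with $\Lambda g^1=0$. An amount stopped at $v$ is supplied at the node for its last arc if there is such a node, and at $\hat v$ otherwise. The flow $y$ with supply $Hg^1$ satisfies $Ly\le h^1$ and is at least $1/\theta$ on each idle arc.

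Apply Lemma 4.4 with fixed load $\varphi_0+h^1-Ly$, obtaining a $\rho_2$-flow $g^2$ and a flow $\bar y$. On a lossy arc of a heavy path we have $g^1\ge\kappa_1/2$. So (c) gives $\Lambda g^2\le R\Lambda g^1$ with $R=\theta^{-\mathrm O(1)}$.

Distribute $\rho_1\Lambda g^2$ in the same way. Its load on an entering star at a depot is $L\bar y$. Its total load on any other star is at most $R\Gamma_2/\theta$. By (c), each depot receives at most $1+\mathrm O(\theta)$ times its former amount. We forward this in proportion along the old continuations of the stopped paths.

After multiplication by $\rho_2/\rho_1$ we have a flow $h^2$ carrying $\rho_2\Lambda g^2$, with

$$\mathrm{cong}(\varphi_0+g^2+h^2)\le(1+\mathrm O(\epsilon_1))\mu.\tag{4.12}$$

In particular, $g^2+h^2$ carries $b$ in $G^+$.

**Step 3: Moving items until they are small.** The paths of $g^2$ have true gain $\alpha_0=\omega^{\zeta_2/\xi}$. In $g^2$ they have the smaller gain $\beta=(1-(1+\rho_2)\xi)^{\zeta_2/\xi}$. Regard them as single arcs, and use Lemma 2.2(i) to distribute each type over routes made of these paths and lossless arcs.

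Let $J$ be least with $\alpha_0^J\le\sigma$. Items of size at most $D\alpha_0^J$ stay where they are. Round every other size up to the next value $D\alpha_0^j$. Move these items along their routes, with the true gains of $G^+$, until they reach $t$ or complete a path with size $D\alpha_0^J$.

Let $Y$ be the load of this movement. Then $Y\le\gamma_0g^2$, where

$$\gamma_0=\alpha_0^{-1}(\alpha_0/\beta)^J=1+\mathrm O(\epsilon_1).$$

Here we used $J\zeta_2\le1+\log(1/\sigma)$ and $\rho_2\le2\epsilon_1\sigma$.

The rounded supply is at most $\gamma_0b$. Hence $\gamma_0(g^2+h^2)-Y$ is nonnegative and carries the items from their new positions. Apply induction to these items, whose sizes are at most $\sigma D$, with fixed load $\varphi_0+Y$. We include a type of size $D\alpha_0^J$ at every vertex. By (4.12), the resulting *inner* lift has sensitivity $\mathrm O(\epsilon_1)\mu$, and its flow together with $\varphi_0+Y$ has congestion at most $(1+\mathrm O(\epsilon_1))\mu$.

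**Step 4: The lift.** A *bundle* is either one heavy path of $g^2$, or all its aligned paths in one forest with the same initial height. In the union of a bundle, every directed path from an initial to a terminal vertex has length exactly $\zeta_2$.

For each $0\le j<J$, take a copy of $G$ with nodes $(v,j)$ and all weights $D\alpha_0^j$. Also take a separate copy of the union of each bundle. Its weights are the sizes of an item that enters it with size $D\alpha_0^j$. Add idle arcs from $(v,j)$ to each initial vertex $v$ of the bundle, and from each terminal vertex $v$ to $(v,j+1)$.

Identify $(v,J)$ with the corresponding source of the inner lift. Attach the sources of the moved types, and join each $(t,j)$ to the sink, by idle arcs. This is a lift. The routes of Step 3, followed by the inner flow, give a flow $y$ with supply $x$ and $\mathrm{cong}(\varphi_0+Ly)\le(1+\mathrm O(\epsilon_1))\mu$.

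It remains to bound the sensitivity. We have $\sum_jD\alpha_0^j\le2D/\zeta_2$. For each $j$, a vertex occurs in one copy of $G$ and in at most four forest bundles. The number of heavy paths through an arc is at most $2g^2(a)/\kappa_2$. The new nodes therefore add at most

$$10D/\zeta_2+4\theta\,\mathrm{cong}(g^2)=\mathrm O(\epsilon_1)\mu$$

to the sensitivity. For $C_1$ large enough, both errors are at most $\epsilon\mu$. □

We can now return to arbitrary gains.

**Theorem 4.6:** *There are absolute constants $c,C$ with the following property. Consider an acyclic network as in Section 3.1, with $f^+$ integer-valued and relative item size at most $D>0$. Let $\varphi$ be a generalized independent flow of finite congestion with supply $x$. For every $\gamma\in\mathbf R^{S^+}$ and $0<\epsilon\le1$ there is an unsplittable generalized independent flow $\psi$ such that*

$$\mathrm{cong}(\psi)\le(1+\epsilon)\,\mathrm{cong}(\varphi)+C\epsilon^{-c}D.$$

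*Its supply $z$ satisfies $\lfloor x\rfloor\le z\le\lceil x\rceil$ and $\langle\gamma,z\rangle\le\langle\gamma,x\rangle$.*

(Proof) Assume $\varphi\ne0$. Delete arcs without flow and vertices unreachable from the entrances. Multiply all amounts and rank functions at $v$ by $D/\Delta(v)$. This preserves congestion. The gain of an arc $(u,v)$ becomes $\alpha(u,v)\Delta(u)/\Delta(v)\le1$. Item sizes become at most $D$, and all gaps become at least one by (3.2).

Choose $\xi$ with $\omega^{-|V|}\le1+\epsilon$, and round gains and sizes up to powers of $\omega$. Using the same paths for the same fractions of items increases congestion by a factor of at most $1+\epsilon$. Replace an arc of gain $\omega^k$ by a lossless arc, then $k$ lossy arcs, then another lossless arc. The network is now uniform. Any routing in it has no larger congestion in the original network.

Apply Lemma 4.5 with size bound $2D$, $\varphi_0=0$ and

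$$\mu=\max\{(1+\epsilon)\,\mathrm{cong}(\varphi),\ 2C_0\epsilon^{-c}D\}.\tag{4.13}$$

Lemma 4.3 gives an unsplittable flow with the required supply and congestion at most $(1+4\epsilon)\mu+24D$. Replacing $\epsilon$ by $\epsilon/9$ completes the proof. □

For a feasible flow and $D\le1$, the choice $\epsilon=D^{1/(c+1)}$ gives congestion $1+\mathrm O(D^{1/(c+1)})$.

**Corollary 4.7:** *Let $\varphi$ be a generalized flow to $t$ in an acyclic network, with supply $x\ge0$ on $S^+$ and conservation at the other vertices except $t$. For $0<\epsilon\le1$ there is an integral polymatroid on $S^+$ containing $x$, every integral point of which is the supply of an unsplittable flow $\psi$ with*

$$\psi(a)\le(1+\epsilon)\varphi(a)+\mathrm O(\epsilon^{-c-1})\Delta(\partial^+a)\qquad(a\in A).$$

(Proof) Put $D=\epsilon^c/(2C_0)$, and give each arc the ordinary capacity $u(a)=\varphi(a)+\Delta(\partial^+a)/D$. Then (3.2) holds and $\mu\le1+\epsilon$ in (4.13).

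Take the lift and the flow $y$ from the preceding proof. The supplies of the flows at most $\lceil y\rceil$ from the sources to the sink form an integral polymatroid [8], which contains $x$. Each integral point is the supply of an integral such flow.

Arcs over the same arc have distinct initial nodes. Since the capacities are modular, the sensitivity bound gives $\mathrm{cong}(L(\lceil y\rceil-y))\le\epsilon\mu$. Hence $\psi\le(1+2\epsilon)(1+\epsilon)u$. Replacing $\epsilon$ by $\epsilon/5$ gives the claim. □

## 5. Concluding Remarks

We have shown that, in acyclic networks, generalized independent flows describe indivisible items up to an error governed by the relative item size. The number of vertices, of gain factors on a route, and of polymatroids met on a route do not enter the bound.

We have not optimized the exponent $c$. Three questions remain: whether arc costs can be preserved together with the polymatroidal capacities, whether directed cycles can be allowed, and whether a single integral polymatroid as in Corollary 4.7 exists for general polymatroidal capacities.

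## References

[1] J. Beck and T. Fiala: "Integer-making" theorems. *Discrete Applied Mathematics*, **3** (1981) 1–8.

[2] K. Bérczi, S. Liu, V. Reis and J. Tarnawski: Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983 (2026).

[3] S. Debgupta, S. Morell and M. Skutella: Unsplittable transshipments. *Proceedings of ICALP 2026*; arXiv:2602.07230.

[4] Y. Dinitz, N. Garg and M. X. Goemans: On the single-source unsplittable flow problem. *Combinatorica*, **19** (1999) 17–41.

[5] J. Edmonds and R. Giles: A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, **1** (1977) 185–204.

[6] A. Eguchi, S. Fujishige and T. Takabatake: A polynomial-time algorithm for the generalized independent-flow problem. *Journal of the Operations Research Society of Japan*, **47** (2004) 1–17.

[7] S. Fujishige: Algorithms for solving the independent-flow problems. *Journal of the Operations Research Society of Japan*, **21** (1978) 189–203.

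[8] S. Fujishige: *Submodular Functions and Optimization* (North-Holland, 1991).

[9] D. Gale: A theorem on flows in networks. *Pacific Journal of Mathematics*, **7** (1957) 1073–1082.

[10] R. Hassin: Minimum cost flow with set-constraints. *Networks*, **12** (1982) 1–21.

[11] D. Hathcock, B. Jin, K. Patton, S. Sarkar and M. Zlatin: The online submodular assignment problem. *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science* (2024).

[12] S. G. Kolliopoulos and C. Stein: Approximation algorithms for single-source unsplittable flow. *SIAM Journal on Computing*, **31** (2002) 919–946.

[13] E. L. Lawler and C. U. Martel: Computing maximal polymatroidal network flows. *Mathematics of Operations Research*, **7** (1982) 334–347.

[14] J. K. Lenstra, D. B. Shmoys and É. Tardos: Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, **46** (1990) 259–271.

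[15] A. Linhares, N. Olver, C. Swamy and R. Zenklusen: Approximate multi-matroid intersection via iterative refinement. *Mathematical Programming*, **183** (2020) 397–418.

[16] P. Raghavan and C. D. Thompson: Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, **7** (1987) 365–374.

[17] D. B. Shmoys and É. Tardos: An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, **62** (1993) 461–474.

[18] M. Skutella: Approximating the single source unsplittable min-cost flow problem. *Mathematical Programming, Ser. B*, **91** (2002) 493–514.

[19] K. D. Wayne: A polynomial combinatorial algorithm for generalized minimum cost flow. *Proceedings of the 31st Annual ACM Symposium on Theory of Computing* (1999) 11–18.

## Appendix A

We prove Lemma 2.4. The function $\Psi$ is subadditive. Since $\Phi$ is periodic, $1$-Lipschitz and bounded by $\tau$, we have $|\Phi(x)-\Phi(x')|\le2\Psi(x-x')$.

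Suppose first that some term, say $x_1$, has $\Psi(x_1)=\tau$. Put $s=\sum_{i>1}\Psi(x_i)$. The left-hand side of the claimed inequality is at most $2\Psi(x-x_1)+s\le3s$. The right-hand side is at least $3s$.

Otherwise, by periodicity we may assume that $|x_i|<\tau$ for all $i$. Then $\Phi(x_i)=x_i$ and $\Psi(x_i)=|x_i|$. The left-hand side equals $|\Phi(x)-x|\le2(|x|-\tau)_+$. On the right,

$$\sum_i|x_i|-\Psi(x)\ge|x|-\min\{|x|,\tau\}=(|x|-\tau)_+.$$

This proves the lemma. □
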